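\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Eopt}{\mathcal{E}_{\mathrm{opt}}}
\newcommand{\Kno}{K_{\mathrm{no\text{-}ext}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}

\title{\bf Extrapolation of Policy Gradient in Linear Quadratic Control:\\ A Short Proof by Counting Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller trained from a few initial states may later be started from others, and its behavior there is decided by the \emph{implicit bias} of the training algorithm.
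For the underdetermined Linear Quadratic Regulator with a Gaussian transition matrix, \citet{razin} proved that one step of policy gradient already \emph{extrapolates} to unseen initial states, in expectation and with high probability.
Their proof relies on the genus expansion for real random matrices and on the topology of surfaces.
We give a short, elementary and self-contained proof of the whole theorem, with the same constants.
The effect of the step is bounded in terms of diagonal entries of matrix products.
Such an entry is a sum over walks with fixed endpoints, and revealing a walk one step at a time bounds both its mean and its variance.
The proof also shows that the learning rate in the high probability guarantee need not shrink with the dimension.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When training does not single out one controller, performance away from the training data depends on which controller the algorithm selects.
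\citet{razin} studied this selection for policy gradient in the \emph{Linear Quadratic Regulator} (\emph{LQR}) problem, with initial training states that span only part of the state space.
They found that the learned controller improves on unseen directions to the extent that the system carries the training trajectories into those directions.
Their main theorem (Theorem~1 in their paper) says that this happens for a typical system.
If the transition matrix is Gaussian, then one gradient step outperforms a non-extrapolating baseline in expectation, and does so with high probability in large dimension.

The theorem concerns a single step, but its proof is long.
It imports a genus expansion of \citet{redelmeier}, which is phrased through premaps on signed indices, and interprets the terms as possibly non-orientable surfaces.
Three separate case analyses of Euler characteristics then bound a gradient norm, a variance and a covariance.
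This suggests a question.
\begin{center}
\textbf{\textit{Can extrapolation in a typical system be proved from first principles, with no loss in the guarantee?}}
\end{center}

We show that it can, by means of two observations.
First, the unseen directions need not be treated one by one.
Collecting them into a projection makes every random quantity in the gradient step a diagonal entry of a matrix product, and no covariance between unseen directions is left to estimate.
Second, a diagonal entry is a sum over walks whose two ends are fixed, and these walks can be counted directly.
Revealing a walk from one end bounds the mean, and revealing it from both ends bounds the variance.
The only probabilistic inputs are the moments of a scalar Gaussian, rotation invariance, and the inequalities of Markov and Chebyshev.

\textbf{Paper organization.}
Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:prelim} fixes the setting.
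Section~\ref{sec:analysis} states two lemmas and the theorem, and Section~\ref{sec:conclusion} closes.
Complete proofs are in Appendix~\ref{app:proofs}.

\section{Related Work}
\label{sec:related}

Theory for policy gradient in LQR mainly addresses convergence to an optimal controller (\textit{e.g.}, \citealp{fazel,hambly}).
The underdetermined setting, the measure of extrapolation and Theorem~\ref{thm:main} are due to \citet{razin}, whose proof is the only earlier one we know of.
We keep its outer plan, which is to compare the first and second order effects of the step and to finish with the inequalities of Chebyshev and Markov.
The rotation to standard basis vectors and the index matching behind Lemma~\ref{lem:loops}(iii) also come from that paper.
What we replace is its technical core, the three genus expansion estimates.
None of its lemmas is assumed.

Our counting belongs to the classical moment method (\citealp{wigner}; \citealp[Section~2.1]{agz}), which \citet{baiyin} applied to powers of a matrix with independent entries.
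Equation~\eqref{eq:wick} below is an instance of the formula of \citet{isserlis}, also called Wick's formula, and we derive it where it is used.
Bounding every pairing by the same quantity, so as to obtain a double factorial, is familiar from \citet{buchholz}.
Choosing the steps of a walk in a convenient order, with no freedom at a repeated step, is also a standard device (\textit{e.g.}, \citealp{ssb,friesen}).
So is writing a variance as a sum over pairs of walks that share an entry (\textit{e.g.}, \citealp{peche}; for diagonal entries, \citealp{diaconu}).
We claim no novelty for these techniques.
Our contribution is a reduction after which a few lines of them give the theorem with its original constants.

Genus expansions \citep{redelmeier,dubach} start from Wick's formula too, and go on to identify the exact power of the dimension carried by each pairing.
The theorem needs only an upper bound on that power, and this is why topology can be avoided.

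\section{Preliminaries}
\label{sec:prelim}

\textbf{Notation.}
For vectors and matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean (Frobenius) norm and inner product.
The standard basis of $\R^D$ is $e_1,\dots,e_D$, and $[p]:=\{1,\dots,p\}$.
A \emph{pairing} of a set is a partition of it into two-element blocks.
For even $p$, the set $[p]$ has $(p-1)!!=1\cdot3\cdots(p-1)$ pairings.

\subsection{Policy Gradient in Underdetermined Linear Quadratic Control}

The setting is that of \citet{razin}.
A system consists of a transition matrix $A\in\R^{D\times D}$ and an orthogonal matrix $B\in\R^{D\times D}$.
Under a controller $K\in\R^{D\times D}$, a state $x$ moves to $(A+BK)x$.
Training uses an orthonormal set $\cS\subset\R^D$ of initial states, with $1\le|\cS|<D$, and the cost over a horizon $H$:
\[
J(K):=\frac1{|\cS|}\sum_{x\in\cS}\sum_{h=0}^{H}\big\|(A+BK)^hx\big\|^2 .
\]
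Policy gradient with learning rate $\eta>0$ starts at $K^{(1)}=0$, so its next iterate is $K^{(2)}=-\eta\nabla J(0)$.\footnote{A single training state $x_0\neq0$ of any length reduces to the unit case upon replacing $\eta$ by $\eta\|x_0\|^2$.}

\subsection{Measuring Extrapolation}

Let $\cU$ be an orthonormal basis of $\cS^\perp$, and let $P:=\sum_{v\in\cU}vv^\top$ be the orthogonal projection onto $\cS^\perp$.

\begin{definition}[\citealp{razin}]
The \emph{optimality measure} of a controller $K$ is
\[
\Eopt(K):=\frac1{|\cU|}\sum_{v\in\cU}\|(A+BK)v\|^2=\frac1{|\cU|}\|(A+BK)P\|^2 .
\]
\end{definition}

Smaller values mean better extrapolation.
The baseline is $\Kno:=-B^\top A(I-P)$, which sends every training state to zero and applies no control on $\cS^\perp$.
Thus $\Eopt(\Kno)=\|AP\|^2/|\cU|$.

\section{Analysis of Extrapolation}
\label{sec:analysis}

\subsection{Intuition: Fixed Endpoints Make Counting Easy}

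Suppose the entries of $A$ are independent $\mathcal N(0,1/D)$ variables.
A diagonal entry of a product of copies of $A$ and $A^\top$ is a sum over closed walks from a fixed index, where each step reads one entry of $A$.
Taking the expectation pairs up steps that read the same entry, at a price of $1/D$ per pair.
As we trace a walk, the first step of a pair has at most $D$ options and the second is forced.
So each pairing contributes at most one.
A variance involves two walks and a pair that links them.
If we approach the linking step from both ends of its walk, then it is forced as well, and we gain a factor of $1/D$.

\subsection{One Step of Policy Gradient}

Lemma~\ref{lem:step} below is deterministic.
It splits the effect of the step into a first order gain $X$ and a second order loss $Y$.
Let $\cT:=\{(x,n,h):x\in\cS,\ 1\le n<h\le H\}$, and for $\tau=(x,n,h)\in\cT$ put
\begin{equation}
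X_\tau:=x^\top(A^\top)^nP(A^\top)^{h-n}A^hx,
\qquad
Y_\tau:=\big\|(A^\top)^{h-n-1}A^hx\big\|^2\,\big\|PA^nx\big\|^2 .
\label{eq:XY}
\end{equation}

\begin{lemma}
\label{lem:step}
Let $H\ge2$ and $\lambda:=\eta H(H-1)$, and let $X$ and $Y$ be the averages of $X_\tau$ and $Y_\tau$ over $\cT$. Then
\[
\Eopt(K^{(2)})\le\Eopt(\Kno)-\frac{\lambda}{|\cU|}\,(2X-\lambda Y).
\]
\end{lemma}

\begin{proof}[Proof sketch (proof in Appendix~\ref{app:step})]
By the product rule, $BK^{(2)}P$ is an average of rank one matrices.
Apply convexity of the squared norm and expand the square.
\end{proof}

\subsection{Moments of Loops}

In suitable coordinates, both quantities in \eqref{eq:XY} have the following form.

\begin{definition}
\label{def:loop}
A \emph{loop} of even length $p\ge2$ with root $j\in[D]$ is an expression
\[
F=e_j^\top Z_1\Pi_1Z_2\Pi_2\cdots\Pi_{p-1}Z_p\,e_j ,
\]
where each $Z_t$ is $A$ or $A^\top$, and each $\Pi_t$ is a fixed diagonal matrix with entries in $\{0,1\}$ (possibly the identity).
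\end{definition}

The product of two loops with root $j$ is again a loop, with $e_je_j^\top$ at the junction, and the lengths add.
Lemma~\ref{lem:loops} below takes the place of the genus expansion.

\begin{lemma}
\label{lem:loops}
Let $A$ have independent $\mathcal N(0,1/D)$ entries, and let $F$ be a loop of length $p$. Then:
\begin{enumerate}
\item[(i)] $\E F\le(p-1)!!$;
\item[(ii)] $\Var F\le(2p-1)!!/D$;
\item[(iii)] if $F=e_j^\top(A^\top)^n\,\Pi\,(A^\top)^{h-n}A^he_j$ with $1\le n<h$, then $\E F\ge\Tr(\Pi)/D$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof sketch (proof in Appendix~\ref{app:loops})]
For (i), reveal a walk from one end.
For (ii), reveal it from both ends.
For (iii), keep only the walks that go out for $h$ steps and then retrace their path.
\end{proof}

\subsection{Extrapolation in a Typical System}

The two lemmas give Theorem~1 of \citet{razin}.
We state it in its general form, for any orthonormal $\cS$, which includes a single unit vector.

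\begin{theorem}
\label{thm:main}
Let $H\ge2$, let $\cS\subset\R^D$ be orthonormal with $1\le|\cS|<D$, and let $A$ have independent $\mathcal N(0,1/D)$ entries.
\begin{enumerate}
\item[(a)] If $\eta\le\frac1{4DH(H-1)(4H-1)!!}$, then
\[
\frac{\E\big[\Eopt(K^{(2)})\big]}{\E\big[\Eopt(\Kno)\big]}\le1-\eta\cdot\frac{H(H-1)}{D}.
\]
\item[(b)] Let $\delta\in(0,1)$.
If $D\ge|\cS|+\frac{6|\cS|H(H-1)(4H-1)!!}{\delta}$ and $\eta\le\frac1{8D^2H(H-1)(4H-1)!!}$, then with probability at least $1-\delta$,
\[
\frac{\Eopt(K^{(2)})}{\Eopt(\Kno)}\le1-\eta\cdot\frac{H(H-1)}{4D}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch (proof in Appendix~\ref{app:main})]
After a rotation, $X_\tau$ and $Y_\tau$ are loops, so Lemma~\ref{lem:loops} bounds $\E X$ from below and $\Var X$ and $\E Y$ from above.
Taking expectations in Lemma~\ref{lem:step} gives (a).
The inequalities of Chebyshev and Markov give (b).
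\end{proof}

\begin{remark}
\label{rem:weaker}
The proof of (b) uses only the weaker hypotheses \eqref{eq:weak}, which read
\[
D\ge|\cS|+\max\Big\{|\cS|,\ \frac{12(4H-1)!!}{\delta}\Big\},
\qquad
\eta\le\frac{\delta}{16H(H-1)(4H-1)!!}.
\]
So the training states may span half of the space, and the learning rate may be independent of $D$.
For fixed $H$ and $\delta$, the relative gain guaranteed at the largest permitted learning rate rises from order $D^{-3}$ to order $D^{-1}$.
\end{remark}

\textbf{Limitations.}
The restrictions noted by \citet{razin} remain.
The theorem covers one iteration, Gaussian systems and the optimality measure, and its hypotheses involve $(4H-1)!!$.

\section{Conclusion}
\label{sec:conclusion}

Extrapolation of policy gradient in a Gaussian system follows from expanding a square and counting walks with fixed endpoints.
The proof also isolates the source of the double factorial: every pairing is charged the largest value that any pairing can have.
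A finer count is a natural route to better dependence on the horizon in large dimension.

\appendix

\section{Deferred Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:step}}
\label{app:step}

The derivative of $\|(A+BK)^hx\|^2$ at $K=0$ in the direction $\Delta$ is $2\sum_{n=0}^{h-1}\langle A^hx,\,A^{h-n-1}B\Delta A^nx\rangle$. Hence
\[
\nabla J(0)=\frac{2}{|\cS|}\,B^\top\sum_{x\in\cS}\ \sum_{0\le n<h\le H}(A^\top)^{h-n-1}A^hx\,(A^nx)^\top .
\]
Multiplying by $P$ on the right removes the terms with $n=0$, because $Px=0$ for $x\in\cS$.
Since $BB^\top=I$ and $|\cT|=|\cS|H(H-1)/2$, we get
\[
BK^{(2)}P=-\frac{\lambda}{|\cT|}\sum_{\tau\in\cT}G_\tau,
\qquad
G_\tau:=(A^\top)^{h-n-1}A^hx\,(PA^nx)^\top .
\]
By \eqref{eq:XY}, $\langle AP,G_\tau\rangle=X_\tau$ and $\|G_\tau\|^2=Y_\tau$.
Convexity of the squared norm now gives
\[
\big\|(A+BK^{(2)})P\big\|^2\le\frac1{|\cT|}\sum_{\tau\in\cT}\|AP-\lambda G_\tau\|^2=\|AP\|^2-2\lambda X+\lambda^2Y .
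\]
Divide by $|\cU|$. \qed

\subsection{Proof of Lemma~\ref{lem:loops}}
\label{app:loops}

A \emph{walk} of $F$ is a sequence $i_0,\dots,i_p\in[D]$ with $i_0=i_p=j$ and $(\Pi_t)_{i_ti_t}=1$ for $0<t<p$.
Its step $t\in[p]$ \emph{reads} the position $r_t:=(i_{t-1},i_t)$ if $Z_t=A$, and $r_t:=(i_t,i_{t-1})$ if $Z_t=A^\top$.
Knowing $r_t$ is therefore the same as knowing both endpoints $i_{t-1},i_t$ of the step.
Multiplying out the matrices gives $F=\sum_{\text{walks}}\prod_{t=1}^pA_{r_t}$.

A walk \emph{respects} a pairing $\pi$ of $[p]$ if $r_t=r_{t'}$ for all $\{t,t'\}\in\pi$.
Let $c_F(\pi)$ be the number of walks that do so.
The $m$th moment of a standard Gaussian is the number of pairings of an $m$-element set (zero for odd $m$).
So, by independence, $D^{p/2}\,\E\prod_tA_{r_t}$ counts the ways to choose, for every position, a pairing of the steps that read it.
These choices are exactly the pairings that the walk respects.
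Summing over walks,
\begin{equation}
\E F=D^{-p/2}\sum_\pi c_F(\pi).
\label{eq:wick}
\end{equation}

\textbf{Part (i).}
Fix $\pi$, and reveal a walk that respects it step by step, in the order $1,\dots,p$.
Each step has a known endpoint when its turn comes, so it has at most $D$ options.
If its partner in $\pi$ has already been revealed, it has at most one.
Thus each of the $p/2$ pairs accounts for a factor of at most $D$, and $c_F(\pi)\le D^{p/2}$.
There are $(p-1)!!$ pairings in \eqref{eq:wick}, which proves (i).

\textbf{Part (ii).}
The walks of the loop $F^2$ are the concatenations of two walks of $F$, so they satisfy $i_0=i_p=i_{2p}=j$.
Call a pairing $\pi$ of $[2p]$ \emph{linked} if it contains a pair $\{t,t'\}$ with $t\le p<t'$.
An unlinked $\pi$ consists of arbitrary pairings $\pi_1,\pi_2$ of the two halves, and $c_{F^2}(\pi)=c_F(\pi_1)c_F(\pi_2)$.
By \eqref{eq:wick}, the unlinked pairings contribute exactly $(\E F)^2$ to $\E[F^2]$. Hence
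\[
\Var F=D^{-p}\sum_{\pi\text{ linked}}c_{F^2}(\pi).
\]
Fix a linked $\pi$ and a pair $\{t,t'\}\in\pi$ with $t\le p<t'$.
Reveal the steps in the order
\[
\underbrace{1,\dots,t-1}_{\text{forward from }i_0},\qquad
\underbrace{p,p-1,\dots,t+1}_{\text{backward from }i_p},\qquad
t,\qquad
\underbrace{p+1,\dots,2p}_{\text{forward from }i_p},
\]
where either of the first two runs may be empty.
Again each step has a known endpoint at its turn, so each of the $p$ pairs accounts for a factor of at most $D$.
But step $t$ has both endpoints known at its turn, and the later step $t'$ must read the same position.
The pair $\{t,t'\}$ therefore accounts for a factor of at most one, and $c_{F^2}(\pi)\le D^{p-1}$.
There are at most $(2p-1)!!$ linked pairings, which proves (ii).

\textbf{Part (iii).}
Here $p=2h$.
Take $i_0=j$ and any $i_1,\dots,i_h\in[D]$ with $\Pi_{i_ni_n}=1$, and set $i_{2h-t}:=i_t$ for $0\le t<h$.
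This gives $\Tr(\Pi)D^{h-1}$ walks.
In each of them, steps $t$ and $2h+1-t$ both read $(i_t,i_{t-1})$, for all $t\in[h]$.
So the pairing $\{\{t,2h+1-t\}:t\in[h]\}$ contributes at least $\Tr(\Pi)/D$ to \eqref{eq:wick}, and all other terms are non-negative. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Write $M:=(4H-1)!!$, $\mu:=|\cU|/D$ and $\mathcal E_0:=\Eopt(\Kno)=\|AP\|^2/|\cU|$, and let $\lambda,X,Y$ be as in Lemma~\ref{lem:step}.
Let $O$ be an orthogonal matrix whose columns are the vectors of $\cS\cup\cU$.
Replacing $A,x,P$ by $O^\top AO,\,O^\top x,\,O^\top PO$ leaves $X$, $Y$ and $\mathcal E_0$ unchanged, and $O^\top AO$ has the law of $A$.
We may therefore assume that $\cS\cup\cU$ is the standard basis, so that $P$ is diagonal with entries in $\{0,1\}$ and trace $|\cU|$.

Now $\mathcal E_0$ is an average of $D|\cU|$ independent squared standard Gaussians.
It is almost surely positive, with mean $1$ and variance $2/(D|\cU|)$.
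Each $X_\tau$ is a loop of length $2h\le2H$, of the form in Lemma~\ref{lem:loops}(iii).
Each $Y_\tau$ is a product of two loops with the same root, hence a loop of length $2(2h-n-1)+2n<4H$.
The variance of an average is at most the average of the variances, so Lemma~\ref{lem:loops} yields
\begin{equation}
\E X\ge\mu,\qquad \Var X\le M/D,\qquad \E Y\le M .
\label{eq:moments}
\end{equation}

\textbf{Extrapolation in expectation.}
The hypothesis of (a) gives $\lambda M\le1/(4D)\le\mu$.
By Lemma~\ref{lem:step} and \eqref{eq:moments},
\[
\E\big[\Eopt(K^{(2)})\big]\le1-\frac{\lambda}{|\cU|}(2\mu-\lambda M)\le1-\frac{\lambda}{D}.
\]
Since $\E\,\mathcal E_0=1$, this is (a).

\textbf{Extrapolation with high probability.}
As $H(H-1)\ge2$, the hypotheses of (b) give $D\ge|\cU|\ge12|\cS|M/\delta$ and $\lambda M\le1/(8D^2)$.
In particular,
\begin{equation}
\mu\ge\frac12,\qquad|\cU|\ge\frac{12M}{\delta},\qquad\lambda M\le\frac{\delta}{16}.
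\label{eq:weak}
\end{equation}
Apply Chebyshev's inequality to $X$ and $\mathcal E_0$, and Markov's inequality to $Y\ge0$.
By \eqref{eq:moments} and \eqref{eq:weak},
\[
\Pr\Big(X<\frac\mu2\Big)\le\frac{4M}{D\mu^2}\le\frac{8M}{|\cU|}\le\frac{2\delta}3,
\qquad
\Pr\Big(\lambda Y>\frac\mu2\Big)\le\frac{2\lambda M}{\mu}\le\frac\delta4,
\qquad
\Pr(\mathcal E_0>2)\le\frac{2}{D|\cU|}\le\frac{\delta}{12}.
\]
These bounds sum to $\delta$.
Outside the three events we have $2X-\lambda Y\ge\mu/2$ and $\mathcal E_0\le2$, so Lemma~\ref{lem:step} gives
\[
\Eopt(K^{(2)})\le\mathcal E_0-\frac{\lambda}{2D}\le\mathcal E_0\Big(1-\frac{\lambda}{4D}\Big).
\]
This is (b). \qed

\end{document}
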